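\documentclass[a4paper,12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exmpl}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\sE}{\mathscr{E}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Assignable and fixed poles in Morgan's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pole assignment under diagonal decoupling by static state feedback is studied for controllable systems with more inputs than outputs. If such a system has $m\ge2$ outputs, $n\ge m+4$ states and no invariant zeros, and can be decoupled, then almost any $m+2+\lceil (n-4)/m\rceil+\lceil (n-5)/m\rceil$ real numbers can be made poles of the decoupled system. For $m\ge4$ this number is optimal: there are systems whose remaining poles are the same under every decoupling feedback, and these poles may be the roots of any real polynomial of the appropriate degree. In the worst case over $m$, only $2\sqrt{2n}+O(1)$ poles can be moved. It is also shown that the decoupled system can always be chosen controllable.
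\end{abstract}

\section{Introduction}

Morgan's problem asks for a static state feedback that makes the transfer function of a linear system diagonal and nonsingular. For square systems, solvability was settled in \cite{FW}, and the effect of decoupling on the poles is fully understood \cite{WF,ROB}. The poles that cannot be moved are among the invariant zeros, so a controllable square system without zeros has none. With more inputs than outputs, the input transformation is singular. After the work in \cite{DLM,Loiseau,HL}, solvability conditions for this case were given by Ku\v{c}era \cite{K17}. Conditions for decoupling with stability appear in \cite{RZE,K21} and, for two outputs, in \cite{RTL}. Pole assignment after decoupling is discussed in \cite{Xiao}.

The starting point of the present paper is the work of Vafiadis \cite{V}. There the system is first squared down, by a search over the admissible lists of closed loop controllability indices (CI), and the square system is then decoupled. Two kinds of fixed poles arise. Uncontrollable poles occur when the sum of the CI is less than the order $n$, and it is shown in \cite{V} that they can be selected. The others are the fixed decoupling poles of the square system, which depend on how that system was chosen. This leaves the question of how many poles can be assigned when the freedom in squaring down is fully used. To our knowledge, no general bound of this kind has been given.

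In this paper the worst case is determined for systems without zeros and with at least four outputs. Let $e_1\ge\dots\ge e_m$ be the essential orders of the system \cite{CDDLM}, and put
\begin{equation}\label{kappa}
\kappa=\sum_{i=1}^m (e_2-e_i-2)_+ ,\qquad x_+=\max\{x,0\}.
\end{equation}
If a controllable system with $z$ invariant zeros is decouplable, then all but at most $z+\kappa$ poles can be placed at almost arbitrary real locations. This can be done with a controllable closed loop, so only lists of CI with sum $n$ ever need to be considered. Conversely, for every list of essential orders with $e_{m-1}\le e_2-2$ and $\kappa\geq1$, we construct a decouplable system without zeros which has $\kappa$ prescribed poles under every decoupling feedback. Thus the assignability of the first kind of fixed poles does not extend to the second kind, whatever method of decoupling is used.

For systems without zeros and with $n\ge m+4$, these results show that the number of poles that can always be assigned is exactly
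\[
m+2+\left\lceil\frac{n-4}{m}\right\rceil+\left\lceil\frac{n-5}{m}\right\rceil\qquad(m\ge4).
\]
With four outputs about half of the poles may be fixed. With about $\sqrt{2n}$ outputs, all but $2\sqrt{2n}+O(1)$ of them may be fixed and unstable.

Section \ref{sec2} contains the definitions and the standard facts that are needed. In Section \ref{sec3} decoupling feedback is described by polynomial matrices that can be varied in a linear space. Section \ref{sec4} uses this description to assign poles, and Section \ref{sec5} uses it to construct systems with fixed poles. The bounds in terms of the dimensions of the system are derived in Section \ref{sec6}.

\section{Problem statement and background results}\label{sec2}

Throughout, $\Sigma$ is a real, controllable, right invertible system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y=Cx
\end{equation}
with $n$ states, $\ell$ inputs and $m$ outputs, where $2\le m<\ell$ and $B$ has full column rank. We write $k=\ell-m$. A pair $F\in\R^{\ell\times n}$, $G\in\R^{\ell\times m}$ is a \emph{decoupling pair} if
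\[
H(s)=C(sI-A-BF)^{-1}BG=\diag(H_1(s),\dots,H_m(s)),\qquad H_i\ne0 .
\]
The closed loop poles are the roots of $\chi_F(s)=\det(sI-A-BF)$. ``Almost all'' means outside the zero set of a nonzero polynomial. The next definition is modelled on the one customary for output feedback \cite{Davison}.

\begin{dfn}
Let $\Sigma$ be decouplable. The \emph{number of assignable poles} $\nu(\Sigma)$ is the largest $\nu$ such that, for almost all $(\lambda_1,\dots,\lambda_\nu)\in\R^\nu$, there is a decoupling pair for which $\prod_i(s-\lambda_i)$ divides $\chi_F$. A polynomial is \emph{fixed} if it divides $\chi_F$ for every decoupling pair.
\end{dfn}

If $f$ is fixed, then $\nu(\Sigma)\le n-\deg f$. We write $X_i$ for the $i$-th row of a matrix $X$ (except for the entries $H_i$ above), $[X;Y]$ for $X$ stacked on $Y$, and $\doteq$ for equality up to a nonzero constant factor. The degree of a rational function is the degree of its numerator minus that of its denominator.

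Let $(sI-A)^{-1}B=S(s)D^{-1}(s)$ be a right coprime polynomial fraction and let $N=CS$. The following facts are standard \cite{Kailath,HH}. We have $\det D\doteq\det(sI-A)$. The polynomial rows $p$ for which $pD^{-1}$ is strictly proper are exactly the real combinations of the rows of $S$. The invariant zeros of $\Sigma$, called simply zeros below, are the roots of the monic greatest common divisor $\zeta_0$ of the $m\times m$ minors of $N$. We put $z=\deg\zeta_0$. Conversely, any polynomial matrices $N,D$ with $ND^{-1}$ strictly proper arise in this way from a controllable system of order $\deg\det D$.

Let $\sO$ be the ring of proper rational functions. A \emph{lattice} is a finitely generated $\sO$-submodule of $\R(s)^{1\times\ell}$. Lattices are free, and they have the following two properties. The first follows from the Smith form over $\sO$. The second is the Wiener--Hopf factorisation at infinity \cite{FuW}.

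\begin{itemize}
\item[(L1)] If $\Lambda\subset\Lambda'$ are lattices of the same rank with basis matrices $Z$ and $XZ$, then $\dim_\R\Lambda'/\Lambda=\deg\det X$. Elements of $\Lambda$ form a basis if and only if their classes form a real basis of $\Lambda/s^{-1}\Lambda$.
\item[(L2)] Let $\Lambda$ be a lattice of rank $\ell$, and let $Y$ be a polynomial matrix of full row rank with row space $\sY$ over $\R(s)$. There are a unimodular matrix $U$ and integers $\beta_i$ such that the rows $s^{\beta_i}(UY)_i$ form a basis of $\Lambda\cap\sY$.
\end{itemize}

Let $\sL$ be the lattice generated by the rows of $D$. Thus $p\in\sL$ if and only if $pD^{-1}$ is proper. Since $sSD^{-1}$ is proper and equals $B$ at infinity, the rows of $sS$ also generate $\sL$, and $sN_i\in\sL$. The \emph{essential orders} are
\begin{equation}\label{ess}
e_i=\max\{\deg\omega_i \;:\; \omega\in\R(s)^{1\times m},\ \omega N\in\sL\}\ \ge1 .
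\end{equation}
The rows $\omega$ in (\ref{ess}) are the $\sO$-combinations of the rows of the interactor, so the $e_i$ are its column degrees, as in \cite{CDDLM}. The outputs are numbered so that $e_1\ge\dots\ge e_m$.

Feedback has the following well known polynomial description, cf.\ \cite{HH}. The matrix $M$ in it corresponds to the $k$ rows by which the input--state pencil is augmented in \cite{V}.

\begin{lem}\label{lemW}
The polynomial basis matrices of $\sL$ are exactly the matrices $W=\hat G^{-1}(D-FS)$ with $F,\hat G$ real and $\hat G$ invertible. Write $W=[V;M]$, where $V$ has $m$ rows, and let $G$ consist of the first $m$ columns of $\hat G$. Then the closed loop transfer function $H$ of $(F,G)$ and the polynomial $\chi_F$ are determined by
\begin{equation}\label{NHV}
N=HV+JM\ \text{ for some rational }J,\qquad \chi_F\doteq\det W .
\end{equation}
The pair $(A+BF,BG)$ is controllable if and only if $M(\lambda)$ has full row rank for every $\lambda\in\C$.
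\end{lem}

\begin{proof}
$W$ is a basis matrix if and only if $WD^{-1}$ is biproper. If $\hat G^{-1}$ is the value of $WD^{-1}$ at infinity, then $(D-\hat GW)D^{-1}$ is strictly proper, so $D-\hat GW=FS$. The converse is clear. The identities $(sI-A-BF)S=B\hat GW$ and $\hat GW=(I-F(sI-A)^{-1}B)D$ give (\ref{NHV}). By controllability and coprimeness, the columns of $[S(\lambda);W(\lambda)]$ form a basis of $\ker[\lambda I-A-BF,\,-B\hat G]$. Hence $\ker[\lambda I-A-BF,\,-BG]$ is isomorphic to $\ker M(\lambda)$, which gives the last statement.
\end{proof}

\section{Singular state feedback and decoupling frames}\label{sec3}

For a list $r=(r_1,\dots,r_m)$ of positive integers and an integer $t\ge0$, define
\[
\sL_r=\sL+\sum_{i=1}^m\sO\,s^{r_i}N_i,\qquad
\sP_r(t)=\{p\in\R[s]^{1\times\ell} : s^tp\in\sL_r\}.
\]
Each $\sP_r(t)$ is a real vector space of finite dimension.

\begin{dfn}
Let $\alpha=(\alpha_1,\dots,\alpha_k)$ be a list of nonnegative integers. A \emph{frame of type} $(r,\alpha)$ is a $k\times\ell$ matrix $P$ with rows $P_j\in\sP_r(\alpha_j)$ such that
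\begin{itemize}
\item[(F1)] the rows $s^{r_i}N_i$ and $s^{\alpha_j}P_j$ form a basis of $\sL_r$;
\item[(F2)] the classes of the rows $s^tP_j$, $1\le t\le\alpha_j$, $1\le j\le k$, form a real basis of $\sL_r/\sL$.
\end{itemize}
\end{dfn}

The $r_i$ will be the relative degrees of the decoupled system. The $\alpha_j$ play the part of the lengths of the chains of integrators that are connected to the inputs in \cite{DLM,Loiseau,K17}. Two consequences of the definition are
\begin{equation}\label{basic}
r_i\ge e_i,\qquad \deg\det[N;P]=n-\sum_ir_i .
\end{equation}
Indeed, $\omega N\in\sL\subset\sL_r$ implies $\deg\omega_i\le r_i$ by (F1). By (L1) and (F2), the determinant of the basis in (F1) has degree $n+\sum_j\alpha_j$.

\begin{rem}\label{remgen}
For a given type, each of (F1) and (F2) is either impossible or expressed by the nonvanishing of a determinant on the linear space $\prod_j\sP_r(\alpha_j)$. So if one element of this space satisfies (F1) and another satisfies (F2), then almost all its elements are frames.
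\end{rem}

\begin{lem}\label{lemframe}
(a) Let $(F,G)$ be a decoupling pair, let $r_i=-\deg H_i$, and let $M$ be as in Lemma \ref{lemW} for some invertible completion $\hat G$ of $G$. Then there is a unimodular $U$ such that $UM$ is a frame of type $(r,\alpha)$ for some $\alpha$.

(b) Let $P$ be a frame of type $(r,\alpha)$ and let $\pi_i$ be real monic polynomials of degrees $r_i$. Then there is a decoupling pair for which $M=UP$ with $U$ unimodular, and
\begin{equation}\label{chi}
H=\diag(1/\pi_i),\qquad \chi_F\doteq\pi_1\cdots\pi_m\det[N;P].
\end{equation}
\end{lem}

\begin{proof}
(a) Let $\sK$ be the row space of $M$ over $\R(s)$. By (\ref{NHV}), $s^{r_i}N_i$ is congruent modulo $\sK$ to $V_i$ times a unit of $\sO$. Therefore
\begin{equation}\label{split}
\sL_r=\Big(\bigoplus_i\sO s^{r_i}N_i\Big)\oplus(\sL_r\cap\sK)=\sL+(\sL_r\cap\sK).
\end{equation}
By (L2), choose $P=UM$ such that the rows $s^{\alpha_j}P_j$ form a basis of $\sL_r\cap\sK$. Then (F1) holds. The rows of $M$ lie in $\sL_r\cap\sK$, so $U^{-1}\diag(s^{-\alpha_j})$ is proper, and hence $\alpha_j\ge0$. The rows of $M$ are a basis of $\sL\cap\sK$. Thus (\ref{split}) and (L1) give $\dim\sL_r/\sL=\sum_j\alpha_j$. A nontrivial real combination of the rows in (F2) has the form $sqM$ with $q$ a nonzero polynomial row. It does not lie in $\sL$, because $sq$ is not proper. This proves (F2).

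(b) The rows $\pi_iN_i$ and $P_j$ lie in $\sL_r$. By (F2), each of them can be brought into $\sL$ by subtracting a real combination of rows $s^tP_h$ with $t\ge1$. We obtain polynomial matrices
\[
V=\diag(\pi_i)N+XP,\qquad M=UP,\qquad U(0)=I,
\]
with $X,U$ polynomial, whose rows lie in $\sL$. Hence $\deg\det[V;M]\le n$. On the other hand, (\ref{basic}) gives $\deg\det[V;M]=n+\deg\det U$. So $\det U=1$, and $[V;M]$ is a basis matrix of $\sL$ by (L1). Now apply Lemma \ref{lemW}.
\end{proof}

It is not always possible to decouple with $r_i=e_i$ for all $i$ \cite{HL}. The next lemma shows that an excess is never needed at an output whose relative degree is large.

\begin{lem}\label{lemshort}
Suppose that there is a frame of type $(r,\alpha)$, and that $r_i>e_i$ and $r_i\ge\max_j\alpha_j$ for some $i$. Let $r'$ be obtained from $r$ by decreasing $r_i$ by one. Then there is a frame of type $(r',\alpha')$ for some $\alpha'$.
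\end{lem}

\begin{proof}
Let $P$ be the frame and put $w=s^{r_i}N_i$. We have $\sL_r=\sL_{r'}+\R w$ and $s^{-1}\sL_r\subset\sL_{r'}$. Also $w\notin\sL_{r'}$, since otherwise some $\omega N\in\sL$ would have $\deg\omega_i=r_i>e_i$. Let $\varphi$ be the real linear functional on $\sL_r$ with kernel $\sL_{r'}$ and $\varphi(w)=1$, and put $\gamma_j=\varphi(s^{\alpha_j}P_j)$. By (F2), $\gamma_j\ne0$ for some $j$ with $\alpha_j\ge1$. Among the indices with $\gamma_j\neq0$, choose an index $h$ with $\alpha_h$ largest. Let $\alpha'$ be obtained from $\alpha$ by decreasing $\alpha_h$ by one.

Define $P'$ by
\[
P'_j=P_j-\frac{\gamma_j}{\gamma_h}s^{\alpha_h-\alpha_j}P_h\quad\text{if $j\ne h$ and $\gamma_j\ne0$},\qquad P_j'=P_j\quad\text{otherwise}.
\]
Then $P'_j\in\sP_{r'}(\alpha'_j)$ for all $j$. The rows $s^tP'_j$, $1\le t\le\alpha_j$, span the same real space as the rows in (F2). After $s^{\alpha_h}P_h$ is omitted, their classes therefore form a basis of the hyperplane $\sL_{r'}/\sL$. So $P'$ satisfies (F2) for the type $(r',\alpha')$.

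Next define
\[
P''_j=s^{-\alpha'_j}(s^{\alpha_j}P_j-\gamma_jw).
\]
These rows are polynomial, because $\alpha'_j\le\alpha_j\le r_i$, and they belong to $\sP_{r'}(\alpha_j')$. The rows of $\diag(s^{r'_1},\dots,s^{r'_m})N$ and the rows $s^{\alpha'_j}P''_j$ generate a lattice which is contained in $\sL_{r'}$ and has codimension one in $\sL_r$. This lattice is $\sL_{r'}$, so $P''$ satisfies (F1). Remark \ref{remgen} completes the proof.
\end{proof}

\begin{lem}\label{lemred}
If $\Sigma$ is decouplable, it has a frame of a type $(r,\alpha)$ with $\alpha_1\ge\dots\ge\alpha_k$ such that
\begin{itemize}
\item[(i)] $\alpha_1\le e_2-1$;
\item[(ii)] if $\alpha_1\ge2$, then $\sum_ir_i\ge\max_ir_i+\alpha_1+\ell-2$.
\end{itemize}
\end{lem}

\begin{proof}
Among the frames with $\sum_ir_i$ least, choose one with the fewest zero entries in $\alpha$, and order its rows so that $\alpha$ is nonincreasing.

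(i) We use the following observation. If $\sL_r$ is generated by $\sL$ and by rows $s^{r_h}N_h$ with $r_h\le\rho$, where $\rho\ge1$, then $\alpha_1\le\rho-1$. Indeed, $s^{1-\rho}\sL_r\subset\sL$ because $sN_h\in\sL$. So $s^{\alpha_1+1-\rho}P_1\in\sL$, which contradicts (F2) if $\alpha_1\ge\rho$.

Let $r_i$ be a largest entry of $r$, and let $r_{i'}$ be a largest one among the others. The observation gives $\alpha_1<r_i$. By Lemma \ref{lemshort} and minimality, $r_i=e_i$. Hence there is $\omega N\in\sL$ with $\deg\omega_i=r_i$ and $\deg\omega_h\le r_h$ for all $h$. It follows that
\begin{equation}\label{drop}
\sL_r=\sL+\sum_{h\ne i}\sO s^{r_h}N_h .
\end{equation}
The observation now gives $\alpha_1<r_{i'}$, and as before $r_{i'}=e_{i'}$. So two of the essential orders exceed $\alpha_1$.

(ii) Suppose that $\alpha_1\ge2$ and $\alpha_k=0$, and consider the type in which these two entries are replaced by $\alpha_1-1$ and $1$. For this type, (F2) holds if $P_k$ is replaced by $s^{\alpha_1-1}P_1$. Also (F1) holds if $P_1$ is replaced by $sP_1$ and $P_k$ by a suitable element of $\sP_r(1)$. Such an element exists because $s\sP_r(1)$ contains the rows of $sS$ and the rows $s^{r_h}N_h$, and so spans $\sL_r/s^{-1}\sL_r$. By Remark \ref{remgen} there is a frame of the new type, contrary to our choice. Therefore $\alpha_1\ge2$ implies that all $\alpha_j\ge1$. By (\ref{drop}),
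\[
\alpha_1+k-1\le\sum_j\alpha_j=\dim\sL_r/\sL\le\sum_{h\ne i}(r_h-1),
\]
which is (ii).
\end{proof}

\section{The assignment of the poles}\label{sec4}

Let $\Sigma$ be decouplable and fix a frame $P$ as in Lemma \ref{lemred}. Put
\begin{equation}\label{Rc}
R=\sum_ir_i,\qquad c=\sum_i(\alpha_1-1-r_i)_+ .
\end{equation}
By (\ref{basic}) and Lemma \ref{lemred}(i), $R\ge\sum_ie_i$ and $c\le\kappa$. In (\ref{chi}) the $R$ roots of the $\pi_i$ are free. We now vary the frame so as to move the roots of $\det[N;P]$.

\medskip\noindent\textbf{Step 1: a linear family of frames.}
For $0\le j\le k$, let $\sY_j$ be the span over $\R(s)$ of the rows of $N$ and of $P_1,\dots,P_j$. Write $[N;P]=\Theta\Omega$ with $\Theta$ polynomial and lower triangular, and $\Omega$ unimodular. The first $m+j$ rows of $\Omega$ are a basis over $\R[s]$ of the polynomial rows in $\sY_j$. The leading $m\times m$ minor of $\Theta$ is $\zeta_0$, up to a constant.

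For $j\ge1$ and a polynomial row $p\in\sY_j$, let $\theta_j(p)\in\R[s]$ be the coefficient of $\Omega_{m+j}$ in $p$. Put $d_j=\deg\theta_j(P_j)$, so that $\sum_jd_j=n-R-z$ by (\ref{basic}). Define
\[
\sE_j=\sP_r(\alpha_j)\cap\sY_j,\qquad \sE=\sE_1\times\dots\times\sE_k .
\]
Note that $N_1\in\sE_1\subset\dots\subset\sE_k$, since $r_1\ge\alpha_1\ge\dots\ge\alpha_k$. As $P\in\sE$, almost all $P'\in\sE$ are frames. For every $P'\in\sE$ the polynomial $\det[N;P']$ has degree at most $n-R$, and
\begin{equation}\label{prod}
\det[N;P']\doteq\zeta_0\,\theta_1(P'_1)\cdots\theta_k(P'_k).
\end{equation}

\medskip\noindent\textbf{Step 2: the size of the family.}
Let $t_j=\dim\theta_j(\sE_j)-1\ge0$. We show that
\begin{equation}\label{count}
\sum_jt_j\ge n-R-z-c .
\end{equation}
By (L2), the polynomial rows in $\sY_j$ have a basis $Y_{j,1},\dots,Y_{j,m+j}$ such that the rows $s^{\beta_{j,i}}Y_{j,i}$ form a basis of $\sL_r\cap\sY_j$. A polynomial combination $\sum_iq_iY_{j,i}$ lies in $\sP_r(t)$ if and only if $\deg q_i\le\beta_{j,i}-t$ for all $i$. Hence
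\begin{equation}\label{dim}
\dim(\sP_r(t)\cap\sY_j)=\sum_i\beta_{j,i}+(m+j)(1-t)+\varepsilon_j(t),\qquad
\varepsilon_j(t)=\sum_i(t-1-\beta_{j,i})_+ .
\end{equation}
The first $m+j$ rows of the basis in (F1) are another basis of $\sL_r\cap\sY_j$. Comparing the two bases by (L1), we get
\[
\sum_i\beta_{j,i}=R+z+\sum_{h\le j}(\alpha_h+d_h).
\]
The kernel of $\theta_j$ on $\sE_j$ is $\sP_r(\alpha_j)\cap\sY_{j-1}$. Subtracting two instances of (\ref{dim}) therefore gives
\[
t_j=d_j+\varepsilon_j(\alpha_j)-\varepsilon_{j-1}(\alpha_j).
\]
Each $\varepsilon_j$ is nonnegative and nondecreasing, and $\alpha_j\ge\alpha_{j+1}$. Summing over $j$, we obtain
\[
\sum_jt_j\ge\sum_jd_j-\varepsilon_0(\alpha_1).
\]
Finally, write $N_i=\sum_hq_{ih}Y_{0,h}$. The matrix $(q_{ih})$ is polynomial and nonsingular, and $\deg q_{ih}\le\beta_{0,h}-r_i$. A nonzero term of its determinant gives a permutation $\sigma$ with $\beta_{0,\sigma(i)}\ge r_i$ for all $i$. So $\varepsilon_0(\alpha_1)\le c$, and (\ref{count}) follows.

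\medskip\noindent\textbf{Step 3: controllability.}
We show that almost all $P'\in\sE$ have full row rank at every point of $\C$. First we construct one such matrix in $\sE\otimes\C$, starting from $P'=P$. The rank can drop only at roots of $\det[N;P']$.

Suppose that it drops at a multiple root $\lambda$. Then $P'_j(\lambda)=\sum_{h<j}\gamma_hP'_h(\lambda)$ for some $j$ and some $\gamma_h\in\C$. Choose a number $\lambda'$ which is not a root, and replace $P'_j$ by
\[
\frac{s-\lambda'}{s-\lambda}\Big(P'_j-\sum_{h<j}\gamma_hP'_h\Big)\in\sE_j\otimes\C .
\]
The determinant keeps its degree and has one more distinct root. After finitely many such steps, the rank of $P'$ drops only at simple roots.

At such a root $\lambda$, the matrix $[N;P'](\lambda)$ has rank $\ell-1$. So $P'(\lambda)$ has rank $k-1$, and $N_1(\lambda)$ is not in its row space. Then $P'(\lambda)+\gamma N_1(\lambda)$ has rank $k$ for almost all columns $\gamma\in\C^k$. The same is true at the roots where $P'$ already has rank $k$. Since adding $\gamma N_1$ does not change $\det[N;P']$, we obtain $P^*=P'+\gamma N_1\in\sE\otimes\C$ of full row rank everywhere, with $\deg\det[N;P^*]=n-R$.

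Choose a linear combination $\psi(P^*)$ of the $k\times k$ minors of $P^*$ that has no root in common with $\det[N;P^*]$. Consider the resultant of $\det[N;P']$ and $\psi(P')$, taken with formal degree $n-R$ for the first and any fixed upper bound for the degree of the second. It is a polynomial in $P'$ which does not vanish at $P^*$. Hence it is nonzero for almost all $P'\in\sE$, and these $P'$ have full row rank everywhere.

\medskip\noindent\textbf{Step 4: interpolation.}
By Steps 1 and 3, there is a nonzero polynomial $\Psi$ on $\sE$ such that every $P'$ with $\Psi(P')\ne0$ is a frame of full row rank everywhere.

Fix $j$, put $t=t_j$, and choose $p_0,\dots,p_t\in\sE_j$ whose images $b_i=\theta_j(p_i)$ are linearly independent. For $\lambda\in\R^t$, let $\gamma_0(\lambda),\dots,\gamma_t(\lambda)$ be the signed maximal minors of the $t\times(t+1)$ matrix $(b_i(\lambda_h))$, with $\gamma_0=1$ if $t=0$. They are not all identically zero, and $\sum_i\gamma_i(\lambda)b_i$ vanishes at $\lambda_1,\dots,\lambda_t$. Consider the polynomial map
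\[
\R^t\times\R\times(\sE_j\cap\ker\theta_j)\to\sE_j,\qquad
(\lambda,\tau,q)\mapsto\tau\sum_i\gamma_i(\lambda)p_i+q .
\]
Its domain and target have the same dimension. On the nonempty open set where the value is not in $\ker\theta_j$, its fibres are finite, since a nonzero polynomial has finitely many roots. So its image lies in no hypersurface.

It follows that the composition of $\Psi$ with the product of these $k$ maps is a nonzero polynomial. Thus, for almost all choices of $\sum_jt_j$ real numbers, there is $P'\in\sE$ with $\Psi(P')\ne0$ such that all these numbers are roots of $\prod_j\theta_j(P'_j)$. Apply Lemma \ref{lemframe}(b) to $P'$, with $R$ further real numbers as the roots of the $\pi_i$. The closed loop is controllable by Lemma \ref{lemW}. In view of (\ref{chi}), (\ref{prod}) and (\ref{count}), we have proved the following.

\begin{thm}\label{thmassign}
Let $\Sigma$ be decouplable, with $z$ zeros. There is an integer $\nu$ with
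\begin{equation}\label{lower}
\nu\ \ge\ \max\{R,\ n-z-c\}\ \ge\ \max\Big\{\sum_ie_i,\ n-z-\kappa\Big\}
\end{equation}
such that, for almost all $(\lambda_1,\dots,\lambda_\nu)\in\R^\nu$, there is a decoupling pair for which $(A+BF,BG)$ is controllable and $\zeta_0(s)\prod_i(s-\lambda_i)$ divides $\chi_F$. In particular, $\nu(\Sigma)\ge\nu$. \hfill$\Box$
\end{thm}

\begin{rem}
The theorem shows that a decouplable system can always be decoupled with closed loop CI of sum $n$. It also shows that a decouplable system with stable zeros and $\kappa=0$ can be decoupled with internal stability. The condition $\kappa=0$ holds for any number of outputs if the essential orders differ by at most two. It always holds for two outputs, the case solved in \cite{RTL}.
\end{rem}

\section{Fixed poles}\label{sec5}

We now construct systems without zeros for which (\ref{lower}) cannot be improved. Let integers $e_1\ge\dots\ge e_m\ge1$ be given, define $\kappa$ by (\ref{kappa}), and let $f$ be a real monic polynomial of degree $d$, where $1\le d\le\kappa$. Assume that one of the following holds:
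\begin{itemize}
\item[(A)] $e_{m-1}\le e_2-2$;
\item[(B)] $e_1=e_2$, and $f$ has no real root.
\end{itemize}

\noindent\textbf{Step 1: the system.}
Put
\[
a=e_2-1,\qquad I=\{i:e_i\le a-1\},\qquad \kappa_i=(a-1-e_i)_+,\qquad k=1+\sum_{i\ge3}(e_i-1).
\]
Since $\sum_i\kappa_i=\kappa\ge1$, we have $a\ge3$ and $I\neq\emptyset$. Choose a real $s_0$ with $f(s_0)\ne0$, and let
\[
g_i=(s-s_0)^{\kappa_1+\dots+\kappa_{i-1}}\quad(i\in I),\qquad g_i=0\quad(i\notin I).
\]
Let $\ell=m+k$, and denote the standard unit rows of length $\ell$ by $y_1,\dots,y_m,\xi,\eta_2,\dots,\eta_k$. Put
\[
p=f\xi-\sum_ig_iy_i .
\]
The system is defined by $N_i=y_i$ and by the following rows of $D$:
\begin{equation}\label{D}
D_1=\sum_{i=1}^ms^{e_i}y_i,\quad D_i=sy_i\ \ (2\le i\le m),\quad D_{m+1}=s^ap,\quad D_{m+j}=s\eta_j\ \ (2\le j\le k).
\end{equation}
Since $e_1$ is the largest $e_i$, all rows $sy_i$ lie in $\sL$, so $ND^{-1}$ is strictly proper. Let $\Sigma$ be the corresponding controllable system. Its order is
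\[
n=\deg\det D=e_1+(m-1)+(a+d)+(k-1)=\sum_ie_i+d .
\]
The matrix $s^{-1}D$ is polynomial, so it equals $KS$ for a real $K$. Then $KB=I_\ell$, and $B$ has full column rank. Since $N=[I_m\ \ 0]$, the system is right invertible and has no zeros. The rows of $\sL$ of the form $\omega N$ are generated by $D_1,\dots,D_m$, so the essential orders are $e_1,\dots,e_m$.

Let $r_i\ge e_i$ for all $i$, and put $\Delta=\sum_i(r_i-e_i)$. Then
\begin{equation}\label{Lr}
\sL_r\text{ has the basis }\ s^{r_i}y_i,\ s^ap,\ s\eta_j,\qquad \dim\sL_r/\sL=a+k-1+\Delta .
\end{equation}

\medskip\noindent\textbf{Step 2: decouplability.}
Consider the type $r=e$, $\alpha=(a,1,\dots,1)$. The rows $p,\eta_2,\dots,\eta_k$ satisfy (F1). In the basis (\ref{Lr}) of $\sL_e$ we may replace $s^{e_1}y_1$ by $D_1$. Hence the classes of $s^ty_i$, where $i\ge2$ and $2\le t\le e_i$, form a basis of $\sL_e/\sL$. So (F2) holds for the matrix whose first row is $sy_2$ and whose other $k-1$ rows are $s^{t-1}y_i$, $i\ge3$, $2\le t\le e_i$. By Remark \ref{remgen} a frame of this type exists, and $\Sigma$ is decouplable.

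\medskip\noindent\textbf{Step 3: the space $\sP_e(a)$.}
We show that every element of $\sP_e(a)$ has the form
\begin{equation}\label{rigid}
\gamma p+\sum_{i\notin I}q_iy_i,\qquad\gamma\in\R,\quad q_i\in\R[s],\quad \deg q_i\le e_i-a .
\end{equation}
A polynomial row can be written as
\[
\sum_iq_iy_i+b\,\xi+\sum_j\mu_j\eta_j=\sum_i\Big(q_i+\frac{b\,g_i}{f}\Big)y_i+\frac bf\,p+\sum_j\mu_j\eta_j
\]
with polynomials $q_i,b,\mu_j$. By (\ref{Lr}), it lies in $\sP_e(a)$ if and only if all $\mu_j$ vanish, $b/f$ is proper, and $\deg(q_i+bg_i/f)\le e_i-a$ for all $i$.

For $i\in I$ the last bound is $-1-\kappa_i$. So in the expansion of $bg_i/f$ at infinity in powers of $s-s_0$, the terms with exponents $-1,\dots,-\kappa_i$ vanish. By the choice of the $g_i$, the terms of $b/f$ with exponents $-1,\dots,-\kappa$ all vanish. Let $\gamma$ be the value of $b/f$ at infinity. The polynomial $b-\gamma f$ has degree at most $d-\kappa-1<0$, so $b=\gamma f$. For $i\in I$, the polynomial $q_i+\gamma g_i$ has negative degree and also vanishes. This proves (\ref{rigid}).

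\medskip\noindent\textbf{Step 4: all frames.}
Let $P$ be a frame of any type $(r,\alpha)$, with $\alpha$ nonincreasing. By (\ref{basic}), statement (\ref{Lr}) applies. A row $P_j$ with $\alpha_j\ge2$ has no $\eta$-component. Since $[N;P]$ is nonsingular, there is at most one such row. As $\sum_j\alpha_j=a+k-1+\Delta$, it follows that $\alpha_1\ge a+\Delta$. Moreover $\sL_r\subset s^\Delta\sL_e$, and so $P_1\in\sP_e(a)$.

Thus $P_1$ has the form (\ref{rigid}), with $\gamma\ne0$ by nonsingularity. Let $\Gamma$ be the square matrix of the $\eta$-components of $P_2,\dots,P_k$, which is empty if $k=1$. Then $\det[N;P]=\gamma f\det\Gamma$. By (\ref{basic}), this polynomial has degree $d-\Delta$. Therefore
\begin{equation}\label{allframes}
r=e,\qquad \Gamma\text{ is unimodular},\qquad\det[N;P]\doteq f .
\end{equation}

\medskip\noindent\textbf{Step 5: all decoupling pairs.}
Let $(F,G)$ be any decoupling pair, and let $P=UM$ be the frame of Lemma \ref{lemframe}(a). Taking determinants in (\ref{NHV}) and using (\ref{allframes}), we find
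\begin{equation}\label{fchi}
f\doteq\chi_F\,H_1\cdots H_m .
\end{equation}
It remains to show that no $H_i$ has a finite zero.

Suppose that $H_i(\lambda)=0$. Then $[N_i;M](\lambda)$ does not have full row rank. This is clear if $M(\lambda)$ does not. Otherwise the relation $J_iM=N_i-H_iV_i$ shows that $J_i$ has no pole at $\lambda$, and that $N_i(\lambda)=J_i(\lambda)M(\lambda)$.

So $y_i,P_1(\lambda),\dots,P_k(\lambda)$ are linearly dependent. Since $\Gamma(\lambda)$ is invertible, $P_1(\lambda)$ is a multiple of $y_i$. By (\ref{rigid}), $f(\lambda)=0$ and $g_h(\lambda)=0$ for all $h\in I\setminus\{i\}$. As $\lambda\ne s_0$, this forces $I=\{i\}$, which is impossible under (A). Under (B), the number $\lambda$ is not real and is a root of every $q_h$, $h\notin I$. These real polynomials have degree at most one, so they vanish. Then $P_1=\gamma p$ and $sP_1\in\sL$, contrary to (F2).

Hence $H_i\doteq1/\pi_i$ with $\pi_i$ monic of degree $e_i$, and (\ref{fchi}) gives $\chi_F=f\pi_1\cdots\pi_m$. By Step 2 and Lemma \ref{lemframe}(b), all such $\pi_i$ occur. We have obtained the following result.

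\begin{thm}\label{thmfixed}
Let $e_1\ge\dots\ge e_m\ge1$, let $f$ be a real monic polynomial with $1\le\deg f\le\kappa$, and assume (A) or (B). There is a decouplable system $\Sigma$ without zeros, with essential orders $e_1,\dots,e_m$ and with
\[
n=\sum_ie_i+\deg f,\qquad \ell=m+1+\sum_{i\ge3}(e_i-1),
\]
for which the polynomials $\chi_F$ of the decoupling pairs are exactly the products $f\pi_1\cdots\pi_m$, with $\pi_i$ real and monic of degree $e_i$. In particular, $f$ is fixed and $\nu(\Sigma)=\sum_ie_i$. \hfill$\Box$
\end{thm}

\begin{rem}
The system can also be taken to be observable. A preliminary state feedback changes none of the properties in the theorem. By Heymann's lemma \cite{Heymann}, such a feedback makes the system controllable from a single input. Further feedback through that input moves the poles away from the roots of the numerator of the transfer function to the first output. The resulting system is observable.
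\end{rem}

\begin{exmpl}\label{ex}
Take $e=(4,4,1,1)$, $f=s-1$ and $s_0=0$. Up to an input transformation, (\ref{D}) gives the system
\begin{gather*}
\dot x_1=x_2,\quad\dot x_2=x_3,\quad\dot x_3=x_4,\quad\dot x_4=u_1,\qquad
\dot x_5=u_2,\quad\dot x_6=u_3,\quad\dot x_7=u_4,\\
\dot x_8=x_9,\quad\dot x_9=x_{10},\quad\dot x_{10}=u_5,\qquad
\dot x_{11}=x_{11}+x_6+x_7+x_8,\\
y=(x_1-x_5,\ x_5,\ x_6,\ x_7)^T .
\end{gather*}
Here $x_8$ corresponds to $p$ and $x_{11}$ to $\xi-y_4$. The first two outputs share an integrator, as in the example of \cite{HL} that is worked out in \cite{V}. The surplus input $u_5$ drives a coupled chain, in the terminology of Ku\v{c}era \cite{K17,K25}.

The system is controllable and has no zeros. The feedback
\[
u=(v_1+v_2,\ x_8,\ v_3,\ v_4,\ v_2)^T
\]
gives $H=\diag(s^{-4},s^{-4},s^{-1},s^{-1})$. By Theorem \ref{thmfixed}, every decoupling feedback leaves a pole at $s=1$. Informally, decoupling the first two outputs uses up the three integrators $x_8,x_9,x_{10}$. Feeding $x_{11}$ back into this chain would then carry the last two outputs into the second.
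\end{exmpl}

\section{The number of assignable poles}\label{sec6}

Theorems \ref{thmassign} and \ref{thmfixed} reduce the worst case to a choice of essential orders. For $n\ge m+4$ define
\[
\nu^*(n,m)=m+2+\left\lceil\frac{n-4}{m}\right\rceil+\left\lceil\frac{n-5}{m}\right\rceil .
\]

\begin{thm}\label{thmmain}
Let $n\ge m+4$.
\begin{itemize}
\item[(i)] Every decouplable system without zeros, with $n$ states and $m\ge2$ outputs, satisfies $\nu(\Sigma)\ge\nu^*(n,m)$.
\item[(ii)] Let $m\ge4$ and $\nu^*(n,m)<n$. For every real monic polynomial $f$ of degree $n-\nu^*(n,m)$, there is such a system, with $\ell=m+1$, for which $f$ is fixed.
\end{itemize}
\end{thm}

\begin{proof}
Write $n-m-4=qm+\rho$ with $0\le\rho<m$. Then $\nu^*(n,m)=m+4+2q+\min\{\rho,2\}$, and
\[
d:=n-\nu^*(n,m)=(m-2)q+(\rho-2)_+ .
\]

(i) If $e_2\le q+3$, then $\kappa\le(m-2)q\le d$. If $e_2\ge q+4$, then $\sum_ie_i\ge2q+m+6\ge\nu^*(n,m)$. In both cases (\ref{lower}) gives the bound.

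(ii) Take $e=(q+3+\rho,\,q+3,\,1,\dots,1)$ if $\rho\le1$, and $e=(q+4,\,q+4,\,1,\dots,1)$ if $\rho\ge2$. In both cases $\sum_ie_i=\nu^*(n,m)$ and $\kappa\ge d$. Condition (A) holds because $m\ge4$, so Theorem \ref{thmfixed} applies.
\end{proof}

\begin{rem}
We have $\nu^*(n,m)=m+2n/m+O(1)$, while $\nu(\Sigma)\ge m\ge n-3$ if $n<m+4$. So the least value of $\nu(\Sigma)$ over all decouplable systems of order $n$ without zeros is $2\sqrt{2n}+O(1)$.

By (\ref{lower}), a system without zeros can have a fixed pole only if $e_2\ge4$ and $n>\sum_ie_i\ge m+6$. Hence Example \ref{ex} has the least possible order for four outputs.

For $m=2$ we have $\nu^*(n,2)=n$. For $m=3$, the same choice of $e$ with condition (B) shows that the bound in (i) is attained when $n\equiv1\pmod 6$.
\end{rem}

The dependence on the number of inputs is given by the next result. For $m\ge4$ and $\ell+2n/m\le n/2$, it determines the worst case as $\ell+2n/m$, with an error of less than three.

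\begin{thm}
Every decouplable system without zeros satisfies
\[
\nu(\Sigma)\ge\min\Big\{\frac n2,\ \ell-1+\frac{2n}m\Big\}.
\]
If $\ell>m\ge4$ and $\nu_1=\ell+1+2\lceil(n-4)/m\rceil<n$, then every real monic polynomial of degree $n-\nu_1$ is fixed for some such system with dimensions $n,\ell,m$.
\end{thm}

\begin{proof}
Let $\nu=\nu(\Sigma)<n/2$, and use the frame of Section \ref{sec4}. By (\ref{lower}), $c\ge n-\nu>\nu\ge R$. In particular $\alpha_1\ge2$. Put $b=\alpha_1-1$ and $\bar r=\max_ir_i$, so that $\bar r\ge b$. Let $m_1$ be the number of indices with $r_i\ge b$. Then $m_1b\le R<c\le(m-m_1)b$, and so $m_1<m/2$. By (\ref{Rc}) and Lemma \ref{lemred}(ii),
\[
R+c=\sum_i\max\{r_i,b\}\le\frac m2(\bar r+b)\le\frac m2(R-\ell+1).
\]
Since $\nu\ge R$ and $m\ge2$, it follows that $n\le\nu+c\le\frac m2(\nu-\ell+1)$. This is the lower bound.

For the second statement, put $b=\lceil(n-4)/m\rceil$ and $d=n-\nu_1$. Then
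\[
m-2\le\ell-3=n-4-2b-d\le(m-2)b-d .
\]
So we can take $e_1=e_2=b+2$ and $b\ge e_3\ge\dots\ge e_m\ge1$ with $\sum_{i\ge3}e_i=\ell-3$. Then $\sum_ie_i=\nu_1$ and $\kappa=(m-2)b-(\ell-3)\ge d$, and (A) holds. Theorem \ref{thmfixed} gives a system with the required dimensions.
\end{proof}

\section{Conclusions}

The two kinds of fixed poles that appear when a system is squared down and then decoupled behave differently. Uncontrollable poles can always be avoided. Poles of the second kind may be unavoidable even if the system has no zeros. For such systems their number is at most the quantity $\kappa$ determined by the essential orders, and the worst case has been found exactly in terms of $n$ and $m$ for all $m\ge4$. For three outputs, the bound has been shown to be attained when $n\equiv1\pmod6$, and the exact value for all $n$ has not been determined.

\begin{thebibliography}{99}

\bibitem{CDDLM} C. Commault, J. Descusse, J. M. Dion, J. F. Lafay and M. Malabre. New decoupling invariants: the essential orders. \emph{Int. J. Control}, 44:689--700, 1986.

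\bibitem{Davison} E. J. Davison. On pole assignment in linear systems with incomplete state feedback. \emph{IEEE Trans. Automat. Control}, 15:348--351, 1970.

\bibitem{DLM} J. Descusse, J. F. Lafay and M. Malabre. Solution to Morgan's problem. \emph{IEEE Trans. Automat. Control}, 33:732--739, 1988.

\bibitem{FW} P. L. Falb and W. A. Wolovich. Decoupling in the design and synthesis of multivariable control systems. \emph{IEEE Trans. Automat. Control}, 12:651--659, 1967.

\bibitem{FuW} P. A. Fuhrmann and J. C. Willems. Factorization indices at infinity for rational matrix functions. \emph{Integral Equations Operator Theory}, 2:287--301, 1979.

\bibitem{HH} M. L. J. Hautus and M. Heymann. Linear feedback: an algebraic approach. \emph{SIAM J. Control Optim.}, 16:83--105, 1978.

\bibitem{HL} A. N. Herrera and J. F. Lafay. New results about Morgan's problem. \emph{IEEE Trans. Automat. Control}, 38:1834--1838, 1993.

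\bibitem{Heymann} M. Heymann. Comments on ``On pole assignment in multi-input controllable linear systems''. \emph{IEEE Trans. Automat. Control}, 13:748--749, 1968.

\bibitem{Kailath} T. Kailath. \emph{Linear Systems}. Prentice-Hall, 1980.

\bibitem{K17} V. Ku\v{c}era. Diagonal decoupling of linear systems by static-state feedback. \emph{IEEE Trans. Automat. Control}, 62:6250--6265, 2017.

\bibitem{K21} V. Ku\v{c}era. Decoupling with stability of linear systems by static-state feedback. \emph{IEEE Trans. Automat. Control}, 66, 2021.

\bibitem{K25} V. Ku\v{c}era. Decoupling periodic systems: an algebraic approach. \emph{IEEE Trans. Automat. Control}, 2025. arXiv:2505.23616.

\bibitem{Loiseau} J. J. Loiseau. Sur la modification de la structure \`a l'infini par retour d'\'etat statique. \emph{SIAM J. Control Optim.}, 26:251--273, 1988.

\bibitem{RZE} J. Ruiz, P. Zagalak and V. Eldem. On the Morgan problem with stability. \emph{Kybernetika}, 32:425--441, 1996.

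\bibitem{ROB} J. Ruiz-Le\'on, J. L. Orozco and O. Begovich. Closed-loop structure of decouplable linear multivariable systems. \emph{Kybernetika}, 41(1), 2005.

\bibitem{RTL} J. Ruiz-Le\'on, J. A. Torres Mu\~noz and F. Lizaola. Nonregular decoupling with stability of two-output systems. \emph{Kybernetika}, 38:553--569, 2002.

\bibitem{V} D. Vafiadis. A matrix pencil approach to the Morgan's problem. arXiv:2401.07157, 2024.

\bibitem{WF} W. A. Wolovich and P. L. Falb. On the structure of multivariable systems. \emph{SIAM J. Control}, 7:437--451, 1969.

\bibitem{Xiao} Q. Xiao. Solution to Morgan's problem. arXiv:2201.02908, 2022.

\end{thebibliography}

\end{document}
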